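# Trading data for retraining: sharp limits of conformal performance prediction for stable algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal performance prediction gives a $1-\alpha$ interval for the loss of an algorithm trained on $m$ fresh points, and it consumes about $2m/\alpha$ observations. We determine what it costs to make do with $n$ observations, for any fixed ratio $n/m>1$, when the algorithm is a uniformly $\beta$-stable black box. The cost has a phase transition at $\alpha^{-(n+m)/(n-m)}$ retrainings. Above this budget, it suffices to widen the range of the retrained losses by $(1+o(1))\beta\log(1/\alpha)/\log(n/m)$ on each side, and no amount of computation improves the constant. Below it, every valid procedure returns intervals of length at least of order $\beta\sqrt{m\log(1/\alpha)}$, which a single run already achieves. For each fixed budget, we also find the exact limiting worst-case error of the range interval.

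## 1 Introduction

An evaluation of a learning algorithm is useful to the extent that it says what will happen when someone else trains that algorithm on their own data. Holland (2020) made this precise under the name *conformal performance prediction* (CPP). Given a sample $\mathbf Z_n$, an algorithm $\mathcal A$ and a loss $\ell$, algorithm CPP returns a set $\widehat{\mathcal E}$ such that

$$\mathbf P\{\ell(\mathcal A(\mathbf Z);Z)\in\widehat{\mathcal E}\}\ge 1-\alpha, \tag{1}$$

where $\mathbf Z$ is a fresh training set of size $m$ and $Z$ is a test point. Holland's constructions train on disjoint blocks, and they need about $2/\alpha$ blocks before the interval is finite. That paper asks for more data-efficient approaches.

For arbitrary algorithms, the order $m/\alpha$ cannot be improved, since one rare training point can change everything (Remark 6). A standard stability assumption rules out this obstruction, and leaves the following question.

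> *"My algorithm is stable, and I have enough data for two training sets. How many times must I retrain to predict its performance, and how wide will the interval be?"*

**Buying confidence with computation.** Write

$$\rho=\frac mn,\qquad \kappa=\frac{n+m}{n-m},\qquad \tau=\log\frac nm,\qquad L=\log\frac1\alpha .$$

Suppose that replacing one training point moves the loss by at most $\beta$. Call the *overhead* of a procedure the largest expected amount by which its interval is longer than the true range of the loss. With a budget of $\alpha^{-\theta}$ retrainings, we show that as $\alpha\to0$ with $\rho$ fixed and $L=o(m)$, the least possible overhead is

$$\Theta\big(\beta\sqrt{mL}\big)\quad\text{if }\theta<\kappa,\qquad\qquad (2+o(1))\,\frac{\beta L}{\tau}\quad\text{if }\theta>\kappa. \tag{2}$$

With two training sets' worth of data, the answer is therefore $\alpha^{-3+o(1)}$ retrainings and a margin of about $\beta\log_2(1/\alpha)$. Both limits are attained at once by retraining on random subsets, under exchangeability alone. The lower bounds cover all adaptive black-box procedures, including those that train on synthetic data.

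**Relation to earlier work.** The closest results are those of Luo and Barber (2024a) on testing the risk of a black-box algorithm. For on-average notions of stability they find a dichotomy: either the fitted models are essentially nonrandom, or no test improves much on disjoint blocks. Kim and Barber (2023) and Luo and Barber (2024b) prove related limits for testing stability itself, the latter with a computational budget. Our results describe a regime outside this dichotomy. If the loss is bounded and $m^{-1/2}\ll\beta\ll1$, it can fluctuate over its whole range, and yet a bounded ratio $n/m$ suffices with a vanishing margin.

Widening an interval by a stability parameter is familiar from the jackknife (Barber et al., 2021), where the target is a new label. Existing theory for resampled statistics makes stronger demands than we do: a limit law and $m/n\to0$ (Politis and Romano, 1994), or control of higher-order differences (Maurer and Pontil, 2018; Austern and Syrgkanis, 2020).

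**Paper outline.** Section 2 fixes the setting. Section 3 gives the procedure, its guarantee, the lower bounds, and the fixed-budget limit. Section 4 lists what remains open. Proofs are in Appendix A.

## 2 Background on stability and black boxes

**General notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf Z_S$ for the points indexed by $S\subset[n]$. Logarithms are natural, $n>m$ throughout, and $|\widehat{\mathcal E}|$ denotes Lebesgue measure. The data space is an uncountable standard Borel space, and all maps are measurable. We identify a candidate $h$ with the real function $z\mapsto\ell(h;z)$, and allow any such function as an output.

**Stable algorithms.** Algorithms are symmetric, meaning that the law of the output does not depend on the order of the inputs. Randomized algorithms use independent seeds on different runs. For $\beta>0$, we call $\mathcal A$ *$\beta$-stable* if, for every $z$ and every two lists $\mathbf z,\mathbf z'$ of length $m$ that differ in one entry, the two losses can be coupled so that

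$$|\ell(\mathcal A(\mathbf z);z)-\ell(\mathcal A(\mathbf z');z)|\le\beta .$$

For deterministic algorithms, this is the replace-one form of uniform stability (Bousquet and Elisseeff, 2002).

**Black-box procedures.** Following Kim and Barber (2023), a *procedure with budget $B$* receives $\mathbf Z_n$, the test point $Z$, and a random seed. It makes at most $B$ calls to $\mathcal A$, on adaptively chosen lists of $m$ arbitrary points, and sees each returned candidate in full. It then outputs a set $\widehat{\mathcal E}\subset\mathbb R$. It is *valid* if (1) holds for every deterministic $\beta$-stable algorithm and all iid data.

**A one-run baseline.** For such an algorithm and such data, the difference between the losses from two independent training sets is a centered function of $2m$ independent points. By the inequality of McDiarmid (1989), it exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(m\beta^2))$. Hence the following interval is valid:

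$$\ell(\mathcal A(\mathbf Z_{[m]});Z)\pm\beta\sqrt{m\log(2/\alpha)}. \tag{3}$$

## 3 Performance prediction with overlapping training sets

All our positive results concern one procedure.

> **Algorithm 1 (Subsampled CPP).**
>
> **Inputs:** algorithm $\mathcal A$, data $\mathbf Z_n$, budget $B$, margin $\delta$.
>
> Draw independent uniform $m$-subsets $S_1,\dots,S_B$ of $[n]$, and train $\mathcal A_b=\mathcal A(\mathbf Z_{S_b})$.
>
> **Return:** $\widehat{\mathcal E}(z)=\big[\min_b\ell(\mathcal A_b;z)-\delta,\ \max_b\ell(\mathcal A_b;z)+\delta\big]$.

### 3.1 Warm-up: unlimited retraining

To see why the margin need not grow with $m$, suppose that $\mathcal A$ is deterministic, that we train on *all* $m$-subsets, and that $\delta=s\beta$ for an integer $0\le s<m$. Pool the $n+m$ observed and fresh points. Call an $m$-set *bad* if its loss exceeds, by more than $\delta$, the loss of every $m$-set disjoint from it.

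If two bad sets shared at most $s$ points, each could be made disjoint from the other by at most $s$ replacements. Each would then have a strictly larger loss than the other, which is absurd. So any two bad sets share at least $s+1$ points. Such a family has at most $\binom{n+m}{m-s-1}$ members (Frankl, 1987), and thus the fresh set is bad with probability at most $\rho^{s+1}$.

This explains the margin $\beta L/\tau$, but it uses exponentially many runs. It only shows that *some* subset nearly matches the fresh loss. We need a fraction of the subsets to do so, and that fraction must not depend on $m$.

### 3.2 Validity with a polynomial budget

**Theorem 1 (Subsampled CPP).** *There is a continuous function $c:(0,1)\to(0,\infty)$ with the following property. Let $0<\alpha\le1/2$, let $\mathcal A$ be $\beta$-stable, and let the $n+m$ points of $\mathbf Z_n$ and $\mathbf Z$ be exchangeable. If*

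$$\log B\ge\kappa L+c(\rho)\sqrt L,\qquad \delta\ge\beta\Big(\frac L\tau+c(\rho)\sqrt L\Big),$$

*then for every $z$, Algorithm 1 satisfies*

$$\mathbf P\{\ell(\mathcal A(\mathbf Z);z)\in\widehat{\mathcal E}(z)\}\ge1-\alpha .$$

The main step is an inequality for random pairs of disjoint sets (Lemma 10). Reverse hypercontractivity (see Mossel et al., 2013) bounds from below the probability that two correlated points fall in two given sets. No such bound holds for disjoint pairs, as the sets containing a fixed element show. We prove that it is restored, with the Gaussian exponent, once logarithmically many deletions are allowed.

**Remark 2 (Conditional and $Z$-free intervals).** If $Z$ is exchangeable with the other points, Theorem 1 applies conditionally on $Z$, which is stronger than (1). For an interval that does not depend on $Z$, hold out $\lceil2/\alpha\rceil$ further points $Z_j'$ and report the convex hull of the intervals $\widehat{\mathcal E}(Z_j')$. By exchangeability, the hull contains $\widehat{\mathcal E}(Z)$ with probability at least $1-\alpha$, so its coverage is at least $1-2\alpha$. The data requirement is then of order $m+1/\alpha$, in place of $m/\alpha$. ∎

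**Remark 3 (Adaptivity).** Each retrained loss has the same law as the fresh loss. If that law is sub-Gaussian with an unknown parameter $\sigma$, then $\mathbf E|\widehat{\mathcal E}(z)|\le2\sigma\sqrt{2\log B}+2\delta$. With the smallest $B$ and $\delta$ allowed by Theorem 1, this is of order $\sigma\sqrt L+\beta L$. For example, a support vector machine with a bounded kernel and penalty $m^{-1/2}$ has $\beta=O(m^{-1/2})$ under the hinge loss (Bousquet and Elisseeff, 2002). The baseline (3) then does not shrink with $m$, while our margin is $O(L/\sqrt m)$. ∎

### 3.3 Lower bounds for all procedures

Neither leading constant in Theorem 1 can be reduced. This holds at every algorithm that has some stability to spare, however concentrated its loss may be.

**Theorem 4 (Limits of black-box CPP).** *Fix $\rho$, and let $\alpha\to0$ with $L/m\to0$. Apply any valid procedure to a deterministic $\beta_0$-stable algorithm, where $0\le\beta_0<\beta$, and to iid data from an atomless distribution. All of these may vary along the sequence.*

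*(a) For every budget,*
$$\mathbf E|\widehat{\mathcal E}|\ge(2-o(1))\,(\beta-\beta_0)\,L/\tau .$$

*(b) If $B\le\alpha^{-\theta}$ for a fixed $0\le\theta<\kappa$, then*
$$\mathbf E|\widehat{\mathcal E}|\ge\Big(\sqrt{1+\rho}-\sqrt{(1-\rho)\theta}-o(1)\Big)(\beta-\beta_0)\sqrt{2mL}.$$

The constant in (b) is positive precisely when $\theta<\kappa$.

To state (2) formally, let $\operatorname{ran}(z)$ be the length of the smallest interval that contains $\ell(\mathcal A(\mathbf Z);z)$ almost surely. Define

$$\operatorname{Over}(B)=\inf\ \sup\ \mathbf E\big[\,|\widehat{\mathcal E}|-\operatorname{ran}(Z)\big].$$

The infimum is over valid procedures with budget $B$. The supremum is over deterministic $\beta$-stable algorithms and iid data distributions.

**Corollary 5 (Phase transition).** *In the regime of Theorem 4, let $B=\lfloor\alpha^{-\theta}\rfloor$ for a fixed $\theta\ge0$. If $\theta<\kappa$, then $\operatorname{Over}(B)=\Theta(\beta\sqrt{mL})$. If $\theta>\kappa$, then $\operatorname{Over}(B)=(2+o(1))\beta L/\tau$.*

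The lower bounds are Theorem 4 for a constant algorithm. The upper bounds come from (3) and from Theorem 1, since Algorithm 1 has length at most $\operatorname{ran}(Z)+2\delta$ almost surely.

**Remark 6 (Without stability).** The finite-sample form of Theorem 4 is Lemma 11. Take $j=k=0$, $s=1$ and $\pi=1/(n+1)$ there, and let $\beta\to\infty$. This shows that a procedure valid for *all* algorithms has infinite expected length on a constant algorithm when $\alpha$ is below a constant multiple of $m/n$. That special case is essentially the rare-point argument of Luo and Barber (2024a). ∎

### 3.4 Exact worst case for a fixed budget

The constant $c(\rho)$ from our proof is large, so Theorem 1 is conservative at conventional confidence levels. For a fixed budget we can compute the limit exactly, under a weaker form of stability. Let $\Delta$ be the change in $\ell(\mathcal A(\mathbf Z);z)$ when one point of $\mathbf Z$ is replaced by an independent copy.

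**Theorem 7 (Sums are the worst case).** *Fix $B$ and $\rho$, and let $m\to\infty$. Let the data be iid and $\mathcal A$ be deterministic. The distribution, $\mathcal A$, $z$ and $\delta>0$ may depend on $m$. Suppose that*

$$m\,\mathbf P\{|\Delta|>\eta\delta\}\to0\quad\text{for every }\eta>0. \tag{4}$$

*Then, with $G_0,\dots,G_B$ independent standard Gaussians,*

$$\limsup\ \mathbf P\Big\{\ell(\mathcal A(\mathbf Z);z)>\max_b\ell(\mathcal A_b;z)+\delta\Big\}\le\mathbf P\Big\{\sqrt\kappa\,G_0>\max_{1\le b\le B}G_b\Big\}. \tag{5}$$

*The same bound holds at the lower endpoint. Equality is attained when the loss is a sum of random signs.*

**Remark 8 (Interpretation).** No limit law is assumed for the loss, and (4) holds for a $\beta$-stable algorithm whenever $\beta/\delta\to0$. At $\kappa=1$, the right side of (5) is the usual conformal value $1/(B+1)$. In general it is $B^{-1/\kappa+o(1)}$ as $B\to\infty$.

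Condition (4) cannot be relaxed to boundedness. Let the loss be $2\delta$ when the training set meets a given set of mass $1/m$, and $0$ otherwise. Then $m\,\mathbf P\{\Delta\ne0\}\le2$, but the limiting error is at least $e^{-1/\rho}(1-e^{-1})$ for every $B$. ∎

## 4 Future directions

Below the threshold we have determined the order of the overhead but not its constant, and it would be interesting to know whether Theorem 4(b) is sharp. Our results require a known bound on $\beta$, and they use stability at a single training size. A notion that links different sizes might let a procedure gain from cheaper runs. Finally, the analogue of (5) for interior quantiles of the retrained losses is open, because our proof uses the product form of the event that all $B$ losses are small.

## A Proofs

### A.1 Random disjoint pairs

Put $N=n+m$ and

$$p=\frac mN,\qquad q=1-p,\qquad \epsilon=q-p,\qquad C=\frac q\epsilon .$$

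Then $\tau=\log(q/p)$ and $2C-1=\kappa$. Let $\operatorname{kl}(x)$ be the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(p)$. Let $K(x,y)$ be that of $(x,y,1-x-y)$ with respect to $(p,p,\epsilon)$.

The first lemma couples two bits so that their overlap and their entropy cost are controlled at the same time.

**Lemma 9.** *For all $x,y\in[0,1]$, there is a number $o$ with $(x+y-1)_+\le o\le\min(x,y)$ such that*

$$o\le\frac{\operatorname{kl}(x)+\operatorname{kl}(y)}{2\tau},\qquad K(x,y-o)\le C\big(\operatorname{kl}(x)+\operatorname{kl}(y)\big).$$

*Proof.* On the square $[p,q]^2$ take $o=(x-p)(y-p)/\epsilon$, and elsewhere take $o=(x+y-1)_+$. On the square, $0\le o\le\min(x,y)-p$ and $1-x-y+o=(q-x)(q-y)/\epsilon\ge0$. So $o$ is always in the stated range.

On the square, the first inequality follows from the bound $\operatorname{kl}(x)\ge(\tau/\epsilon)(x-p)^2$ for $x\ge p$ (Hoeffding, 1963, Theorem 1). Elsewhere it follows from

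$$\operatorname{kl}(x)\ge(2x-1)\tau, \tag{6}$$

which holds because the difference is the relative entropy with respect to Bernoulli$(q)$.

For the second inequality, define $H(x,y)=K(x,y)-C(\operatorname{kl}(x)+\operatorname{kl}(y))$ when $x+y\le1$. The function $x\log(x/p)-C\operatorname{kl}(x)$ is concave, since $C\ge1$. Hence $H$, which is symmetric, does not decrease when $x$ and $y$ move closer together with their sum fixed. Cases 1–3 below concern points outside the square.

*Case 1: $x+y\le2p$.* It suffices to bound $H(t,t)$ for $t\le p$. This function and its derivative vanish at $p$, and

$$\frac{d^2}{dt^2}H(t,t)=\frac2{t(1-t)}\Big(\frac{1-t}{1-2t}-C\Big)\le0\qquad(0<t\le p).$$

Thus $H(t,t)\le0$.

*Case 2: $2p<x+y\le1$.* Here $\min(x,y)<p$, so $H(x,y)\le H(p+\epsilon a,p)$ with $a=(x+y-2p)/\epsilon\le1$. Define

$$d(a)=-\frac{H(p+\epsilon a,p)}\epsilon,\quad u=\frac\epsilon p,\quad\psi(r)=(1+r)\log(1+r)-r,\quad\Psi(a)=\frac{\psi(ua)}{u^2}.$$

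By Taylor's formula,

$$\Psi(a)=\frac{a^2}2g(ua),\qquad\text{where}\quad g(r)=\int_0^1\frac{2(1-t)}{1+tr}\,dt .$$

We have $d(0)=d'(0)=0$. Also $d(1)=0$, since $K(q,p)=q\tau=C\operatorname{kl}(q)$. Differentiation gives

$$d''(a)=\frac1{1+ua}-\frac a{(1-a)(1+u-ua)}.$$

The first term is $\Psi''(a)$. So $\Psi-d$ is a power series with nonnegative coefficients that starts at $a^3$, and it equals $\Psi(1)$ at $a=1$. Since $g$ is decreasing, $\Psi(a)-d(a)\le a^3\Psi(1)\le a\Psi(a)$. That is,

$$d(a)\ge(1-a)\Psi(a)\ge0\qquad(0\le a\le1). \tag{7}$$

*Case 3: $x+y>1$.* Here $\max(x,y)>q$ and $K(x,y-o)=\operatorname{kl}(x)+(1-x)\tau$. If $x>q$, then (6) gives $(C-1)\operatorname{kl}(x)\ge p\tau\ge(1-x)\tau$. If $y>q$, it gives $C\operatorname{kl}(y)\ge C(2y-1)\tau\ge y\tau\ge(1-x)\tau$.

*Case 4: the square.* Write $x=p+\epsilon a$, $y=p+\epsilon b$, $\bar a=1-a$, $\bar b=1-b$, and $\chi(a)=\psi(-a)$. The three masses are $p+\epsilon a$, $p+\epsilon\bar ab$ and $\epsilon\bar a\bar b$. Expanding the relative entropy, and using the definition of $d$,

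$$\begin{aligned}
K(x,y-o)/\epsilon&=u\Psi(a)+u\Psi(\bar ab)+\bar b\chi(a)+\bar a\chi(b)+ab,\\
C\operatorname{kl}(x)/\epsilon&=u\Psi(a)+\chi(a)+d(a).
\end{aligned}$$

Convexity gives $\Psi(\bar ab)\le\bar a\Psi(b)$, so it suffices to show that

$$d(a)+d(b)+ua\Psi(b)\ge ab-b\chi(a)-a\chi(b).$$

From $\log(1/\bar a)\le\bar a^{-1/2}-\bar a^{1/2}$ we get $\chi(a)=a+\bar a\log\bar a\ge a(1-\sqrt{\bar a})$. The right side is therefore at most $ab(\sqrt{\bar a}+\sqrt{\bar b}-1)\le ab\sqrt{\bar a\bar b}$. By (7), it remains to prove that

$$\Sigma:=\bar a\Psi(a)+(\bar b+ua)\Psi(b)\ \ge\ ab\sqrt{\bar a\bar b}.$$

The integral formula shows that $rg(r)$ and $(1+r)g(r)$ are increasing. Jensen's inequality gives $g(r)\ge1/(1+r/3)$. Also $g(4)=(5\log5-4)/8>1/2$. Put $r=ub$.

- If $a\le b$, then $\Sigma\ge\frac12g(r)(\bar aa^2+\bar bb^2+rab)\ge g(r)(1+r/2)\,ab\sqrt{\bar a\bar b}$, which suffices.
- If $r\ge4$, then $\Sigma\ge ua\Psi(b)=ab\,rg(r)/2\ge ab$.
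- If $a\ge b$ and $r\le4$, use $\bar b+ua\ge\bar b(1+ua)$ and the AM–GM inequality to get
$$\Sigma\ge ab\sqrt{\bar a\bar b}\,\sqrt{(1+ua)g(ua)g(r)}\ge ab\sqrt{\bar a\bar b}\,\sqrt{1+r}\;g(r).$$
For $r\le3$ we have $\sqrt{1+r}\ge1+r/3$. For $3\le r\le4$ we have $\sqrt{1+r}\ge2$ and $g(r)>1/2$. In both ranges, $\sqrt{1+r}\,g(r)\ge1$. ∎

Let $\mu$ be the law of a subset of $[N]$ that contains each element independently with probability $p$. Let $\nu$ be the law of a disjoint pair $(U,V)$ in which each element independently goes to $U$, to $V$, or to neither, with probabilities $(p,p,\epsilon)$. We identify sets with their indicator vectors.

**Lemma 10 (Disjoint pairs after few deletions).** *There is a continuous function $c_0=c_0(\rho)$ with the following property. Let $\lambda>0$, and let $\mathcal F,\mathcal G$ be families of subsets of $[N]$ with $w:=\mu(\mathcal F)\mu(\mathcal G)\ge e^{-2\lambda}$. If $s\ge\lambda/\tau+c_0\sqrt\lambda$, then*

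$$\nu\big\{U\in\mathcal F,\ \text{and }V\subset W\text{ for some }W\in\mathcal G\text{ with }|W\setminus V|\le s\big\}\ \ge\ \tfrac12\,w^Ce^{-c_0\sqrt\lambda}.$$

*Proof.* We use a sequential coupling in the manner of Marton (1986). Suppose that $U_{<i}$ and $W_{<i}$ have been drawn. Let $x_i$ be the conditional probability that $U_i=1$ given $U_{<i}$, under $\mu(\cdot\mid\mathcal F)$. Define $y_i$ in the same way from $W_{<i}$ and $\mu(\cdot\mid\mathcal G)$. Draw $(U_i,W_i)$ with these marginals, so that both bits equal $1$ with the probability $o_i$ given by Lemma 9. Then $U\sim\mu(\cdot\mid\mathcal F)$ and $W\sim\mu(\cdot\mid\mathcal G)$. Put $V=W\setminus U$ and $D_i=\operatorname{kl}(x_i)+\operatorname{kl}(y_i)$.

We track two log-likelihood ratios, each conditional on the past and evaluated at the realized bits:

- $\xi_i$ is the sum of the log-likelihood ratios of $U_i$ and of $W_i$ against Bernoulli$(p)$;
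- $\zeta_i$ is the log-likelihood ratio of $(U_i,V_i)$ against $(p,p,\epsilon)$.

By the chain rule, $\sum_i\xi_i=\log(1/w)$ on every path. Writing $\mathbf E_i$ for expectation given the past, Lemma 9 gives

$$\mathbf E_i\xi_i=D_i,\qquad\mathbf E_i\zeta_i=K(x_i,y_i-o_i)\le CD_i,\qquad\mathbf E_iU_iW_i\le\frac{D_i}{2\tau}.$$

In particular, $\mathbf E\sum_iD_i=\log(1/w)\le2\lambda$.

For second moments, we use the elementary inequality $t^2\le(2+t_+)(e^{-t}-1+t)$. It implies that a log-likelihood ratio bounded above by $M-2$ has second moment at most $M$ times its mean. We may take $M=2+\log(1/\min(p,\epsilon))$. Then $\mathbf E_i\xi_i^2\le2MD_i$ and $\mathbf E_i\zeta_i^2\le MCD_i$.

The sequences $\zeta_i-C\xi_i$ and $U_iW_i-\xi_i/(2\tau)$ thus have nonpositive conditional means. Their conditional second moments are at most $c_1D_i$, where $c_1=6MC^2+1/\tau+M/\tau^2$. So the sum of either sequence is bounded above by a centered martingale sum of variance at most $2c_1\lambda$. Take $c_0=\sqrt{8c_1}$. By Chebyshev's inequality, with probability at least $1/2$ we have both

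$$|W\setminus V|=|U\cap W|\le\frac\lambda\tau+c_0\sqrt\lambda,\qquad\sum_i\zeta_i\le C\log\frac1w+c_0\sqrt\lambda . \tag{8}$$

Finally, every set $\mathcal D$ of disjoint pairs satisfies

$$\mathbf E\big[\mathbf 1_{\mathcal D}(U,V)\,e^{-\sum_i\zeta_i}\big]\le\nu(\mathcal D).$$

For a single pair this follows by conditioning backwards from $i=N$, and the general case follows by summation. Take $\mathcal D$ to be the event in the statement, and restrict the expectation to the event (8). ∎

### A.2 Proof of Theorem 1

Fix $z$. By exchangeability, we may condition on the pooled list of $N$ points and let a uniform $m$-subset $T\subset[N]$ index the fresh sample. Given $T$, the sets $S_b$ are independent uniform $m$-subsets of $[N]\setminus T$.

Let $f(S,\cdot)$ be the quantile function of the loss at $z$ after training on $S$. The losses can be realized as $f(T,\omega)$ and $f(S_b,\omega_b)$, with independent uniform seeds. Stability gives

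$$|f(S,\omega)-f(S',\omega)|\le\beta\,|S\setminus S'|. \tag{9}$$

We bound the error at the upper endpoint by $\alpha/2$. The lower endpoint follows on replacing $f$ with $-f$.

**Reduction to one retraining.** Write $(S,\omega')=(S_1,\omega_1)$, and set

$$\pi(T,\omega)=\mathbf P\{f(S,\omega')\ge f(T,\omega)-\delta\mid T,\omega\},\qquad a=\frac\alpha4,\qquad\eta=\frac{\log(1/a)}B .$$

The error equals $\mathbf E(1-\pi)^B$, which is at most $\mathbf P\{\pi\le\eta\}+a$. Suppose, for a contradiction, that $\mathbf P\{\pi\le\eta\}>a$. Since $\omega$ is atomless, there is a set $\mathcal R\subset\{\pi\le\eta\}$ of probability exactly $a$. Then

$$\mathbf P\{(T,\omega)\in\mathcal R,\ f(S,\omega')\ge f(T,\omega)-\delta\}\le a\eta . \tag{10}$$

**Passing to independent coordinates.** Draw $(U,V)\sim\nu$ and an independent uniform ordering $\sigma$ of $[N]$. List $[N]$ with the elements of $U$ first, breaking ties by $\sigma$, and let $T$ be the first $m$ entries. List $[N]\setminus T$ with the elements of $V$ first, again breaking ties by $\sigma$, and let $S$ be the first $m$ entries. By permutation invariance, $(T,S)$ is a uniform disjoint pair, so we may use it in (10).

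For a set $W$ with $|W|\ge m$, let $W_\sigma$ denote its first $m$ elements. If $|U|\ge m$, then $T=U_\sigma$ and $V$ is disjoint from $T$. If also $V\subset W$, then $W_\sigma\cap V$ is an initial segment of $V$ with at most $m$ elements, so it lies in $S$. Therefore

$$|W_\sigma\setminus S|\le|W\setminus V|. \tag{11}$$

**Splitting at the median.** Given $\sigma$, let

$$\mathcal R_\sigma=\{(U,\omega):|U|\ge m,\ (U_\sigma,\omega)\in\mathcal R\},$$

and let $a_\sigma$ be its probability. A binomial law with an integer mean has that mean as its median (Kaas and Buhrman, 1980), so $\mathbf P\{|U|\ge m\}\ge1/2$. Since $T$ is uniform given $|U|$, we get $\mathbf Ea_\sigma\ge a/2$.

Let $t_\sigma$ be a median of $f(U_\sigma,\omega)$ conditional on $\mathcal R_\sigma$, chosen arbitrarily if $a_\sigma=0$. Given $(\sigma,\omega,\omega')$, define

$$\begin{aligned}
\mathcal F&=\{U:(U,\omega)\in\mathcal R_\sigma,\ f(U_\sigma,\omega)\le t_\sigma\},\\
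\mathcal G&=\{W:(W,\omega')\in\mathcal R_\sigma,\ f(W_\sigma,\omega')\ge t_\sigma\}.
\end{aligned}$$

The seeds are independent, so $w=\mu(\mathcal F)\mu(\mathcal G)$ satisfies $\mathbf Ew\ge\mathbf Ea_\sigma^2/4\ge a^2/16$.

Put $w_0=a^2/32=e^{-2\lambda}$, so that $\lambda=L+\log(16\sqrt2)$. Since $L\ge\log2$, a large enough $c(\rho)$ makes $s=\delta/\beta$ admissible in Lemma 10 whenever $w\ge w_0$. On the event of that lemma, we have $(T,\omega)\in\mathcal R$, and (9) and (11) give

$$f(S,\omega')\ge f(W_\sigma,\omega')-\delta\ge t_\sigma-\delta\ge f(T,\omega)-\delta .$$

Moreover, $\mathbf E[w^C\mathbf 1\{w\ge w_0\}]\ge w_0^{C-1}(\mathbf Ew-w_0)\ge w_0^C$. Combining the lemma with (10) now gives $a\eta\ge\frac12w_0^Ce^{-c_0\sqrt\lambda}$. Equivalently,

$$\log B\le(2C-1)\log\frac1a+\log\log\frac1a+c_0\sqrt\lambda+C\log32+\log2 .$$

As $2C-1=\kappa$, this contradicts the hypothesis on $B$ for a large enough continuous function $c(\rho)$. ∎

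### A.3 Proof of Theorem 4

Let $n'=n+1$, the number of points that the procedure sees.

**Lemma 11 (Hidden marks).** *Take a valid procedure, an algorithm $\mathcal A$ and a distribution $P$ as in Theorem 4, with any $n>m$ and $\alpha$. Let $0<\pi<1$, $s>0$ and $k\in\mathbb R$. Let $H$ count the marked items in $m$ draws without replacement from $n'$ items, of which $j$ are marked. Suppose that $B\,\mathbf P\{H>k\}\le1/2$, and put*

$$\Gamma=\tfrac12\,\mathbf P\{\operatorname{Bin}(n',\pi)\le j\}\ \mathbf P\{\operatorname{Bin}(m,\pi)\ge k+s\}.$$

*If $\Gamma>0$, then $\mathbf E|\widehat{\mathcal E}|\ge2s(\beta-\beta_0)(1-\alpha/\Gamma)$.*

*Proof.* Fix $t$ with $|t|\le s(\beta-\beta_0)$. We show that

$$\mathbf P\{\ell(\mathcal A(\mathbf Z);Z)+t\notin\widehat{\mathcal E}\}\le\alpha/\Gamma . \tag{12}$$

Integrating over $t$ then proves the lemma.

We use the sample-resample device (see Angelopoulos et al., 2024). Draw a population of $M$ iid points from $P$, and mark each independently with probability $\pi$. Let $\#(\mathbf z)$ be the number of distinct marked population points in a list $\mathbf z$. Define $\mathcal A'$ by

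$$\ell(\mathcal A'(\mathbf z);z)=\ell(\mathcal A(\mathbf z);z)+t\min\{1,(\#(\mathbf z)-k)_+/s\}.$$

Given the marked population, $\mathcal A'$ is deterministic, symmetric and $\beta$-stable. So the procedure errs with probability at most $\alpha$ when applied to $\mathcal A'$ and to data drawn uniformly from the population. We average this bound over the population.

With probability tending to $1$ as $M\to\infty$, the $n'+m$ draws select distinct population indices. Condition on this event. The data are then iid from $P$, with independent marks.

Consider the run of the procedure on the *original* algorithm $\mathcal A$. Its queries depend only on $\mathbf Z_n$, $Z$ and its seed, so they are independent of the marks. Since $P$ is atomless, they almost surely contain no population point other than the $n'$ visible ones.

Now condition on the data and the seed. Given that at most $j$ visible points are marked, the count $\#$ of each query is stochastically dominated by $H$. By a union bound, all these counts are at most $k$ with conditional probability at least $1/2$. In that case, by induction on the calls, the runs on $\mathcal A$ and $\mathcal A'$ coincide.

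The marks of the fresh points are independent of this event. If $\#(\mathbf Z)\ge k+s$, the fresh loss of $\mathcal A'$ is $\ell(\mathcal A(\mathbf Z);Z)+t$. Both events occur together with probability at least $\Gamma$, whatever the data and the seed. Letting $M\to\infty$ gives (12). ∎

In both parts below, we fix a small $\eta>0$ and choose parameters with $\log\Gamma\ge-(1-\eta+o(1))L$. Then $\alpha/\Gamma\to0$, and the result follows from Lemma 11 on letting $\eta\to0$.

**Part (a).** We use rare marks. Set

$$\lambda=\frac{(1-\eta)L}{(1-\rho)\tau},\qquad\pi=\frac\lambda n,\qquad j=k=\lfloor\rho\lambda\rfloor,\qquad s=\lceil\lambda\rceil-k\ge\frac{(1-\eta)L}\tau .$$

Here $H\le k$ surely, so every budget is allowed. Since $\lambda\to\infty$ and $\pi\to0$, Stirling's formula gives

$$\begin{aligned}
\log\mathbf P\{\operatorname{Bin}(n',\pi)=j\}&=-\lambda(1-\rho-\rho\tau)+o(\lambda),\\
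\log\mathbf P\{\operatorname{Bin}(m,\pi)=\lceil\lambda\rceil\}&=-\lambda(\tau-1+\rho)+o(\lambda).
\end{aligned}$$

These add to $-\lambda(1-\rho)\tau+o(\lambda)=-(1-\eta+o(1))L$.

**Part (b).** We mark half the points. Set

$$\pi=\frac12,\qquad v=\sqrt{\frac{(1-\eta)mL}{2(1+\rho)}},\qquad j=\Big\lfloor\frac{n'}2-v\Big\rfloor .$$

The inequality of Serfling (1974) states that $\mathbf P\{H-\mathbf EH\ge t\}\le\exp(-2t^2/m')$ for $t>0$, where $m'=m(1-(m-1)/n')$. So the hypothesis of Lemma 11 holds with

$$k=\frac{jm}{n'}+\sqrt{\frac{m'\log(2B)}2}.$$

Choose $s=m/2+v-k$. Then

$$s\ge\sqrt{\frac{mL}2}\Big(\sqrt{(1-\eta)(1+\rho)}-\sqrt{(1-\rho)\theta}-o(1)\Big),$$

which is eventually positive if $\eta$ is small. Since $\sqrt m\ll v\ll m$, the moderate deviation estimate for fair coins gives

$$\log\Gamma=-(1+o(1))\Big(\frac{2v^2}n+\frac{2v^2}m\Big)=-(1-\eta+o(1))L .$$

This completes the proof. ∎

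### A.4 Proof of Theorem 7

We use the Gaussian function studied by Neeman (2014) in connection with the theorem of Isaksson and Mossel (2012), together with a discrete Taylor argument in the style of De et al. (2016). The properties we need are derived below.

**A Gaussian function.** Fix $r\in(\rho,1)$. Let $X_1,\dots,X_B$ be standard Gaussians with pairwise correlation $r$, and let $\Phi$ be the standard Gaussian distribution function. Define

$$J(u_1,\dots,u_B)=\mathbf P\{X_b\le x_b\text{ for all }b\},\qquad x_b=\Phi^{-1}(u_b).$$

The function $J$ is nondecreasing and $1$-Lipschitz in each argument, and smooth on $(0,1)^B$. By Slepian's inequality, $J\ge\prod_bu_b$.

The derivative $\partial_bJ=\mathbf P\{X_c\le x_c\text{ for all }c\ne b\mid X_b=x_b\}$ is a nondecreasing function of the differences $x_c-rx_b$. Write $\varphi_b=\Phi'(x_b)$, and use subscripts for second derivatives. It follows that $J_{bc}\ge0$ for $b\ne c$, and that $\varphi_bJ_{bb}=-r\sum_{c\ne b}\varphi_cJ_{bc}$. Hence, for all real $g_1,\dots,g_B$,

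$$\sum_bJ_{bb}g_b^2+r\sum_{b\ne c}J_{bc}g_bg_c=-r\sum_{b<c}J_{bc}\varphi_b\varphi_c\Big(\frac{g_b}{\varphi_b}-\frac{g_c}{\varphi_c}\Big)^2\le0 . \tag{13}$$

**Independent selection.** For $t\in\mathbb R$, let

$$f(\mathbf z)=\min\{1,(t-\ell(\mathcal A(\mathbf z);z))_+/\delta\},\qquad F^-(t)=\mathbf P\{\ell(\mathcal A(\mathbf Z);z)<t\}.$$

Then $\mathbf Ef\le F^-(t)$. Let $\bar f$ be the average of $f$ over all $m$-subsets of the data. We have

$$\mathbf P\{\max_b\ell(\mathcal A_b;z)<t-\delta\}\le\mathbf E\bar f^B .$$

All $o(1)$ terms below are uniform in $t$.

Extend the data to an infinite iid sequence, and take independent Bernoulli$(r)$ variables $I_{bi}$. Let $T_b$ consist of the first $m$ indices $i$ with $I_{bi}=1$. Since $r>\rho$, we have $\mathbf P\{T_b\subset[n]\}\to1$.

Put $\tilde f=\mathbf E[f(\mathbf Z_{T_1})\mid\mathbf Z_n,\ T_1\subset[n]]$. Its average over all permutations of $\mathbf Z_n$ is $\bar f$. By Jensen's inequality,

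$$\mathbf E\bar f^B\le\mathbf E\tilde f^B=\mathbf E\prod_bf(\mathbf Z_{T_b})+o(1).$$

**A martingale comparison.** Fix $0<\varepsilon<1/2$ and put $f_\varepsilon=\varepsilon+(1-2\varepsilon)f$. Let $M_{bi}$ be the conditional expectation of $f_\varepsilon(\mathbf Z_{T_b})$ given all points and indicators up to index $i$.

Its increment has the form $I_{bi}g_{bi}$. Here $g_{bi}$ depends only on the past and on $Z_i$, and it is centered given the past. The new indicators are independent of these quantities.

Expand $J(M_{1i},\dots,M_{Bi})$ about its previous value. The linear term has mean zero. Averaged over the new indicators, the quadratic term is $r/2$ times the left side of (13), so it is nonpositive. The third derivatives of $J$ are bounded on $[\varepsilon,1-\varepsilon]^B$. Summing over $i$ and using $J\ge\prod_bu_b$, we obtain

$$\mathbf E\prod_bf_\varepsilon(\mathbf Z_{T_b})\le J(\mathbf Ef_\varepsilon,\dots,\mathbf Ef_\varepsilon)+c(B,r,\varepsilon)\sum_{j=1}^m\mathbf E|d_j|^3,$$

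where $d_1,\dots,d_m$ are the Doob increments of $f_\varepsilon$ on an iid sample.

These increments satisfy $|d_j|\le1$ and $\sum_j\mathbf Ed_j^2\le1$. Also, $|d_j|$ is at most $\eta$ plus the conditional probability that resampling the $j$th point moves the loss by more than $\eta\delta$. By Markov's inequality,

$$\sum_j\mathbf E|d_j|^3\le2\eta+\sum_j\mathbf P\{|d_j|>2\eta\}\le2\eta+\frac m\eta\,\mathbf P\{|\Delta|>\eta\delta\}.$$

As $\eta$ is arbitrary, (4) shows that the left side tends to $0$. Removing $\varepsilon$ costs at most $2B\varepsilon$, and $\varepsilon$ is also arbitrary. Therefore

$$\mathbf P\{\max_b\ell(\mathcal A_b;z)<t-\delta\}\le J(F^-(t),\dots,F^-(t))+o(1).$$

**Conclusion.** Substitute the independent fresh loss for $t$. Then $F^-(t)$ is stochastically no larger than a uniform variable, so the limiting error is at most

$$\int_0^1J(u,\dots,u)\,du=\mathbf P\{X_0>\max_bX_b\},$$

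where $X_0$ is an independent standard Gaussian. Write $X_b=\sqrt r\,G+\sqrt{1-r}\,G_b$, with $G$ a further independent standard Gaussian. The probability becomes $\mathbf P\{\sqrt{1+r}\,G_0>\sqrt{1-r}\max_bG_b\}$. Letting $r\downarrow\rho$ proves (5). Negating the loss handles the lower endpoint.

For equality, let the data be fair signs, let the loss be their sum, and take $\delta=m^{1/4}$. Condition (4) holds because $|\Delta|\le2$. For $b\ne c$, the overlap $|S_b\cap S_c|/m$ tends to $\rho$ in probability. The multivariate central limit theorem then gives equality in (5). ∎
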